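# Canonical Contextual Decompositions over Arbitrary Context Sets: Existence, Uniqueness, and Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A canonical contextual decomposition divides the outcome space of the parents of a variable into regions, each with an irreducible set of locally relevant parents. Hwang et al. (2023) proved that two such decompositions assign the same parents if they are finite, their non-trivial context sets are open, and the density is strictly positive. We remove all three assumptions and determine exactly when the conclusion holds. Countable canonical decompositions always exist. They agree for every mechanism if and only if the law of the parents satisfies a local condition on maximal correlation. Every law with a density with respect to a product measure satisfies it, whatever its support, and the common parent set has an explicit formula. We then determine, with the exact leading constant, the worst-case number of contexts needed to represent the local parents up to error $\varepsilon$. Finally, we show that a sparsity-penalized population likelihood recovers the local parents even when no finite canonical decomposition exists.

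## 1 Introduction

A cause need not be active in every state of a system. Context-specific independence (Boutilier et al., 1996) describes this for discrete variables, and it can make additional causal effects identifiable (Tikka et al., 2019). For continuous variables, Hwang et al. (2023) introduced context-set specific independence (CSSI), which holds on a region of the outcome space. They represent a whole system by a contextual decomposition (CD), a partition into such regions.

Learning a CD is a well-posed task only if the distribution determines its parent sets. Hwang et al. (2023) gave two guarantees under strictly positive densities. A convex context set has a unique local parent set, and two finite canonical CDs with open non-trivial context sets assign the same parents almost everywhere. Hwang et al. (2024) later identified contexts by a penalized likelihood, assuming that a finite canonical decomposition with distinct graphs exists.

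Simple systems fall outside these results. Let $(X_1,X_2)$ be uniform on the unit square, and place infinitely many disjoint squares along its diagonal. Let the mean of $Y$ be $-n$ on the $n$-th square and $X_1+X_2$ elsewhere. On the union of the squares, either parent can be dropped, but not both. Dropping both takes one context per square, so there is no finite canonical CD. Openness can also fail, even for smooth mechanisms (Example 2), and physical constraints often rule out positive densities.

This paper makes three contributions.

(i) We prove that canonical CDs always exist, and give a necessary and sufficient condition for them to agree (Theorem 9, the main result). The condition covers all laws with a density, for arbitrary measurable context sets and mechanisms. For these laws, every context set also splits into parts with unique local parent sets, independently of the mechanism (Theorem 4).

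(ii) We find the cost of using finitely many contexts. With $d$ parents, density at most $L$, and at most $M$ plateau values on each coordinate line, error $\varepsilon$ requires
$$(1+o(1))\,\frac{(d-1)^{d-1}}{d^d}\,M^d\,(L/\varepsilon)^{d-1}$$
contexts in the worst case, and this many suffice (Theorem 12).

(iii) We bound the structural error of every near-optimizer of the penalized likelihood, with no assumption on the mechanism (Theorem 13).

## 2 Preliminaries

Write $[d]=\{1,\dots,d\}$, $A^c=[d]\setminus A$ and $-j=[d]\setminus\{j\}$. All spaces are standard Borel, and all sets and maps are Borel.

### 2.1 Structural Causal Model

We study one equation of a structural causal model (Pearl, 2009), with target $Y$ and candidate parents $\mathbf X=(X_1,\dots,X_d)$. Let $\mu$ be the law of $\mathbf X$ on $\mathcal X=\prod_j\mathcal X_j$, and put $\mu_F=\mu(\cdot\mid F)$. Unless stated otherwise, "a.e." and "null" refer to $\mu$. We call $\mu$ **dominated** if it is absolutely continuous with respect to a product of $\sigma$-finite measures. This allows continuous, discrete and mixed parents with any support.

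The **mechanism** is the map $\kappa(\mathbf x)=P(Y\in\cdot\mid\mathbf X=\mathbf x)$. Its values lie in a standard Borel space, so we may fix a Borel injection $\iota$ of that space into $[0,1]$ and work with $f=\iota\circ\kappa$. In examples, $Y=\theta(\mathbf X)+U$ with independent standard Gaussian noise $U$. Then $f$ and $\theta$ determine each other.

### 2.2 Local Independence Relationships

The following notions are due to Hwang et al. (2023). We state them up to null sets.

**Definition 1 (CSSI).** A *context set* is a set $E\subseteq\mathcal X$ with $\mu(E)>0$. The pair $(E,A)$ is a *CSSI*, written $Y\perp\!\!\!\perp\mathbf X_{A^c}\mid\mathbf X_A,E$, if $f(\mathbf x)=g(\mathbf x_A)$ a.e. on $E$ for some $g$. It is *regular*, and $A$ is a *local parent set* on $E$, if no $(E,B)$ with $B\subsetneq A$ is a CSSI. It is *canonical* if no $(F,B)$ with $F\subseteq E$ and $B\subsetneq A$ is a CSSI.

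A CSSI remains one when $A$ is enlarged or $E$ is shrunk to a smaller context set.

**Definition 2 (Contextual Decomposition).** A *CD* is a finite or countable family $\mathcal D=\{(E_k,A_k)\}$ of CSSIs whose context sets, called *cells*, partition $\mathcal X$ up to a null set. We write $A_{\mathcal D}(\mathbf x)=A_k$ for $\mathbf x\in E_k$. A CD is *canonical* if all its members are, and *distinctive* if the $A_k$ are distinct.

The original definition of a CSSI requires $f(\mathbf x)=f(\mathbf x')$ for all $\mathbf x,\mathbf x'\in E$ with $\mathbf x_A=\mathbf x'_A$. This implies ours, with $g=\mathbb E_{\mu_E}[f\mid\mathbf X_A]$. Ours implies the original after a null set is deleted from $E$. Hence every canonical CD in the original sense is canonical here, and our uniqueness results apply to it.

## 3 Representing Local Independence on Arbitrary Context Sets

We first look for sets that can play the role of convex sets. We then describe all CSSIs of a system point by point. The longer proofs are deferred to Appendix A.

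### 3.1 Local Parent Sets without Convexity

**Example 1.** Let $\mathbf X$ be uniform on $[0,1]^2$ and $I_n=(2^{-n},2^{-n+1}]$. Put $\theta=-n$ on $I_n\times I_n$ for $n\ge1$, and $\theta=x_1+x_2$ elsewhere. If $F\subseteq\bigcup_n I_n\times I_n$ meets two squares in positive measure, then both $\{1\}$ and $\{2\}$ are local parent sets on $F$.

Thus uniqueness on a general context set may require splitting it into infinitely many parts. For dominated laws, splitting is always enough.

**Definition 3.** A context set $F$ is **unambiguous** if, for every mechanism and all $A,B\subseteq[d]$, the pair $(F,A\cap B)$ is a CSSI whenever $(F,A)$ and $(F,B)$ are.

**Theorem 4 (Unique Local Parent Sets after Splitting).** *Let $\mu$ be dominated. Every context set is, up to a null set, a countable disjoint union of unambiguous context sets. On each of them, every mechanism has exactly one local parent set.*

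The partition is chosen before the mechanism, and it works for all pairs $A,B$ at once. The proof finds, inside any context set, a subset that fills most of every coordinate slice that it meets within a suitable product set.

### 3.2 Local Parents at a Point

For each $A$, fix a regular conditional distribution $\mu(\cdot\mid\mathbf x_A)$ concentrated on $\{\mathbf x':\mathbf x'_A=\mathbf x_A\}$. Define
$$m_A(\mathbf x)=\mu\big(\{\mathbf x':f(\mathbf x')=f(\mathbf x)\}\mid\mathbf x_A\big),\qquad D_A=\{m_A>0\},\qquad\mathcal A(\mathbf x)=\{A:\mathbf x\in D_A\}.$$
So $\mathbf x\in D_A$ means that $f(\mathbf x)$ is an atom of the law of $f(\mathbf X)$ given $\mathbf X_A=\mathbf x_A$.

**Definition 5 (Pointwise Parent Set).** $Pa^*(\mathbf x)=\{j\in[d]:m_{-j}(\mathbf x)=0\}$.

That is, $X_j$ is a parent at $\mathbf x$ if resampling it given the other parents changes the law of $Y$ with probability one. In Example 1, $Pa^*$ is a.e. empty on the squares and $\{1,2\}$ elsewhere.

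**Proposition 6 (CSSIs and Atoms).** *For every law and every mechanism:*

*(i) If $(E,A)$ is a CSSI, then $E\subseteq D_A$ a.e.*

*(ii) $D_A$ is a countable disjoint union of sets $E_{A,s}=\{f(\mathbf x)=g_s(\mathbf x_A)\}$, $s\ge1$.*

*(iii) A CSSI $(E,A)$ is canonical if and only if $A$ is a minimal member of $\mathcal A(\mathbf x)$ for a.e. $\mathbf x\in E$.*

By (i) and (ii), $D_A\subseteq D_B$ a.e. whenever $A\subseteq B$. Hence $\mathcal A(\mathbf x)$ is a.e. closed under taking supersets. It always contains $[d]$.

## 4 Identifying Local Independence Relationships from a Partition

This section settles the existence and uniqueness of canonical CDs. It then turns to approximating them with finitely many cells and recovering them from a score.

### 4.1 Existence and Uniqueness of Canonical Decompositions

**Proposition 7 (Existence).** *Let $a(\mathbf x)$ be any Borel choice of a minimal member of $\mathcal A(\mathbf x)$. There is a canonical CD with $A_{\mathcal D}=a$ a.e. In particular, every system has a canonical CD.*

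*Proof.* Take the non-null sets $\{a=A\}\cap E_{A,s}$, with parent set $A$. They form a canonical CD by Proposition 6. One Borel choice is the first minimal member in a fixed ordering of the subsets of $[d]$. ∎

Uniqueness can fail. If $X_1=X_2$ is uniform on $[0,1]$ and $Y=X_1+U$, then both $(\mathcal X,\{1\})$ and $(\mathcal X,\{2\})$ are canonical. The following classical quantity detects every failure.

**Definition 8 (Conditional Maximal Correlation).** Let $i\ne j$, let $C\subseteq[d]\setminus\{i,j\}$, and let $F$ be a context set. Put
$$\rho_F(i,j\mid C)=\sup\ \mathbb E_{\mu_F}\big[\varphi(\mathbf X_{C\cup\{i\}})\,\psi(\mathbf X_{C\cup\{j\}})\big].$$
The supremum is over $\varphi,\psi$ that have second moment one and conditional mean zero given $\mathbf X_C$, both under $\mu_F$. An empty supremum is $0$.

**Theorem 9 (Characterization of Uniqueness).** *For any law $\mu$, the following are equivalent.*

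*(a) For every mechanism, any two canonical CDs $\mathcal D,\mathcal D'$ satisfy $A_{\mathcal D}=A_{\mathcal D'}$ a.e.*

*(b) For every mechanism, $\mathcal A(\mathbf x)=\{A:A\supseteq Pa^*(\mathbf x)\}$ for a.e. $\mathbf x$.*

*(c) For all $i\neq j$ and $C\subseteq[d]\setminus\{i,j\}$, every context set contains a context set $F$ with $\rho_F(i,j\mid C)<1$.*

*Every dominated law satisfies these conditions. If they fail, then (a) is violated by two distinctive canonical CDs with at most two cells each.*

Condition (c) involves only the parents. The last sentence shows that it is necessary even if one admits only finite CDs. Condition (b) reduces the search over $2^d$ parent sets to $d$ questions, one per coordinate.

**Corollary 10 (Description of Canonical CDs).** *Suppose $\mu$ satisfies the conditions of Theorem 9.*

*(i) Every CSSI $(E,A)$ has $Pa^*\subseteq A$ a.e. on $E$. It is canonical if and only if equality holds a.e. on $E$.*

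*(ii) In every canonical CD, the union of the cells with parent set $C$ equals $\{Pa^*=C\}$ up to a null set. Cells of two canonical CDs that overlap in positive measure have the same parent set.*

*(iii) If a distinctive canonical CD exists, its cells are the non-null level sets of $Pa^*$, up to null sets.*

*Proof.* Part (i) combines (b) with Proposition 6. The other parts follow from (i). ∎

Parts (ii) and (iii) contain the theorem and corollary on canonical CDs of Hwang et al. (2023, Sec. 4.1). Some laws that are not dominated also satisfy Theorem 9 (Example 3). Under analytic constraints, however, domination is the exact criterion.

**Corollary 11 (Analytically Constrained Parents).** *Let $\mathbf X=\Phi(T)$, where $T$ has a Lebesgue density on a connected open set $O\subseteq\mathbb R^n$ and $\Phi:O\to\mathbb R^d$ is real analytic. The conditions of Theorem 9 hold if and only if the non-constant coordinates of $\mathbf X$ have a joint Lebesgue density.*

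### 4.2 The Number of Contexts

Assume the conditions of Theorem 9. Define
$$e_K=\inf\{\mu(A_{\mathcal D}\ne Pa^*):\mathcal D\text{ is a CD with at most }K\text{ cells}\}.$$
Keeping $K-1$ cells of a canonical CD and merging the rest into one cell with parent set $[d]$ shows that $e_K\to0$. Let $K(\varepsilon)$ be the least number of cells of a CD with $\mu(A_{\mathcal D}\ne Pa^*)\le\varepsilon$.

No bound on $K(\varepsilon)$ holds for all mechanisms, since a step function of one variable can have arbitrarily many steps. It turns out to be enough to limit the number of steps along coordinate lines.

For a real $L\ge1$ and an integer $M\ge1$, let $\mathcal S(d,L,M)$ consist of the systems with the following properties:

- $\mu\le L\nu$ for some product probability measure $\nu$.
- For each $j$ and a.e. $\mathbf x_{-j}$, the law of $f(\mathbf X)$ given $\mathbf X_{-j}=\mathbf x_{-j}$ has at most $M$ atoms (the *plateau values* on that line).

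Example 1 belongs to $\mathcal S(2,1,1)$. Put $\gamma_k=(k-1)^{k-1}/k^k$.

**Theorem 12 (Sharp Number of Contexts).** *For a system in $\mathcal S(d,L,M)$, let $\mathcal B$ consist of the sets $B$ with $|B|\ge2$ and $\mu(Pa^*=B^c)>0$. For any positive numbers $(\varepsilon_B)_{B\in\mathcal B}$ with sum at most $\varepsilon$,*
$$K(\varepsilon)\le1+dM+\sum_{B\in\mathcal B}\Big\lceil\gamma_{|B|}\,M^{|B|}\,(L/\varepsilon_B)^{|B|-1}\Big\rceil.\tag{1}$$
*For fixed $d\ge2$, $L$ and $M$, as $\varepsilon\to0$,*
$$\sup_{\mathcal S(d,L,M)}K(\varepsilon)=(1+o(1))\,\gamma_d\,M^d\,(L/\varepsilon)^{d-1}.\tag{2}$$

No smoothness of the mechanism or of the context boundaries is involved. By (1), if at most $k\ge1$ parents are ever inactive together, then $O(\varepsilon^{-(k-1)})$ contexts suffice.

### 4.3 Recovery by a Penalized Likelihood

A *model with $K$ contexts* consists of a map $Z:\mathcal X\to[K]$, sets $A_1,\dots,A_K\subseteq[d]$, and kernels $q_k(\cdot\mid\mathbf x_{A_k})$. Write $\hat A(\mathbf x)=A_{Z(\mathbf x)}$, and let $q(\mathbf x)$ be the law of $Y$ that the model predicts at $\mathbf x$. For $\lambda>0$, its loss is
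$$\mathcal L_\lambda=\mathbb E\,\mathrm{KL}\big(\kappa(\mathbf X)\,\|\,q(\mathbf X)\big)+\lambda\,\mathbb E|\hat A(\mathbf X)|.$$
When the conditional entropy is finite, this is the score of Hwang et al. (2024) for one target, up to sign and an additive constant.

To measure how often a true parent has only a weak effect, put
$$b_j(\mathbf x,r)=\mu\big(\{\mathbf x':\mathrm{TV}(\kappa(\mathbf x'),\kappa(\mathbf x))\le2r\}\mid\mathbf x_{-j}\big),$$
$$\omega_K(r)=\sum_{j=1}^d\inf_{\beta>0}\Big[K\beta+\mu\{\mathbf x:j\in Pa^*(\mathbf x),\ b_j(\mathbf x,r)>\beta\}\Big].$$

**Theorem 13 (Recovery of Local Parents).** *Suppose $\mu$ satisfies the conditions of Theorem 9. For every mechanism and every $K$, $\omega_K(r)\to0$ as $r\to0$. Every model whose loss is within $\tau$ of the infimum over models with $K$ contexts satisfies*
$$\mathbb E\big|\hat A(\mathbf X)\,\triangle\,Pa^*(\mathbf X)\big|\le4\,\omega_K\big(\sqrt{d\lambda}\big)+3d\,e_K+3\tau/\lambda .$$

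The error therefore vanishes if $\lambda\to0$ with $\tau=o(\lambda)$, and then $K\to\infty$. If a canonical CD with at most $K$ cells exists, then $e_K=0$ and $K$ need not grow.

If $b_j(\mathbf x,r)\le c_0r$ whenever $j\in Pa^*(\mathbf x)$, the first term is at most $4c_0d^{3/2}K\sqrt\lambda$. Example 4 shows that the order $K\sqrt\lambda$ cannot be improved. In particular, exact recovery of the parent sets at a fixed $\lambda>0$ needs further assumptions.

## 5 Related Work

**Local independence over continuous variables.** The closest results are those of Hwang et al. (2023). In the dominated case of Theorem 9 we follow their argument, with an unambiguous set in place of their open ball. Hwang et al. (2024, Theorem 2) identify contexts exactly, for several targets. Besides their standing assumptions, they require finitely many canonical contexts with distinct graphs. Theorem 13 treats one target and needs no such decomposition. Baumgartner et al. (2026) also start from a finite family of regions with local graphs, and Rabel et al. (2024) study how observational support affects context-specific graphs.

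**The intersection property.** For a fixed law, the intersection property is governed by the information common to the conditioning variables (Gács and Körner, 1973; Dawid, 1980; Peters, 2015). Boege (2025) surveys the subject. Berti et al. (2008, Theorem 3.10) proved that the common $\sigma$-field of two variables with a dominated law is atomic, which gives Theorem 4 for $d=2$. Berti et al. (2010) study atomicity for several $\sigma$-fields. Theorem 4 needs a single partition for all conditional instances of the property. Successive refinement does not provide one, because the property is not inherited by subsets.

**Techniques.** The necessity of condition (c) uses the level-set rounding behind Cheeger's inequality (Lawler and Sokal, 1988). Its overall plan is modeled on the link between almost invariant sets and spectral gaps in ergodic theory (Jones and Schmidt, 1987; Boutonnet et al., 2017; Marrakchi, 2018). The sets in Lemma 15 resemble the thick sets of Raz and McKenzie (1999). Theorem 12 combines the Loomis–Whitney inequality with a tail estimate of Stechkin's type. That a learned mask can itself carry information is known in instance-wise feature selection (Jethani et al., 2021). The term $\omega_K$ bounds this effect.

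## 6 Conclusion

Canonical contextual decompositions exist in every system. Whether they agree for all mechanisms is decided by an exact condition on the law of the parents, which every dominated law meets. Their common parent sets are then given by $Pa^*$, can be approximated with a sharply bounded number of contexts, and are recovered by a penalized likelihood. Our results concern population distributions and deterministic partitions. Finite-sample guarantees, and the randomized masks used in neural contextual decomposition, are not covered.

## Appendix A. Omitted Proofs

### A.1 Proof of Proposition 6

**Lemma 14.** *Let $c\mapsto\pi_c$ be a Borel family of finite measures on $[0,1]$. There are Borel functions $g_1,g_2,\dots$ such that $g_1(c),g_2(c),\dots$ list the atoms of $\pi_c$ without repetition, in non-increasing order of mass, and equal $-1$ once the atoms are exhausted.*

*Proof.* The set $\{(c,t):\pi_c\{t\}>0\}$ is Borel with countable sections. By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), it is a countable union of graphs of Borel functions on Borel domains, and we may take the graphs disjoint. Order the atoms by decreasing mass, breaking ties by value. Each atom has finitely many predecessors, and their number is Borel, being a countable sum of Borel indicators. Let $g_s(c)$ be the atom with $s-1$ predecessors. ∎

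(i) Let $E'=\{f(\mathbf x)=g(\mathbf x_A)\}$, which contains $E$ a.e. For $\mathbf x\in E'$ we have $m_A(\mathbf x)=\mu(E'\mid\mathbf x_A)$. This is positive for a.e. $\mathbf x\in E'$.

(ii) Apply Lemma 14 to the laws of $f(\mathbf X)$ given $\mathbf X_A$.

(iii) By (i) and (ii), $E$ contains a context set $F$ such that $(F,B)$ is a CSSI exactly when $\mu(E\cap D_B)>0$. So $(E,A)$ is canonical exactly when $E\cap D_B$ is null for all $B\subsetneq A$. Together with (i), this is the claim. ∎

### A.2 Proof of Theorem 4

For a product measure $\nu$, write $\nu_B$ for the product of the factors in $B$.

**Lemma 15.** *Let $\nu$ be a product probability measure and $\nu(E)>0$. There are a product set $Q$ and a set $F\subseteq E\cap Q$ with $\nu(F)>0$ such that $\nu'=\nu(\cdot\mid Q)$ satisfies*
$$\nu'_S\{t:(\mathbf x_{S^c},t)\in F\}\ge3/4\qquad\text{for all }\mathbf x\in F,\ S\subseteq[d].\tag{3}$$

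*Proof.* Put $\eta=2^{-d-2}$. The set $E$ can be approximated in measure by finite disjoint unions of product sets. Hence some product set $Q$ of positive measure satisfies $\nu(Q\setminus E)\le\frac12\eta^d\,\nu(Q)$. The measure $\nu'$ is again a product. For $\mathbf x\in Q$, define
$$\alpha_B(\mathbf x)=\nu'_B\{t:(\mathbf x_{B^c},t)\notin E\},\qquad F=\{\mathbf x\in Q:\alpha_B(\mathbf x)\le\tfrac12\eta^{|B|}\text{ for all }B\subseteq[d]\}.$$
The condition for $B=\emptyset$ gives $F\subseteq E$.

Fix $S$ and a point $\mathbf x\in Q$ that satisfies the conditions for all $B\supseteq S$. Draw $t\sim\nu'_S$ and consider $(\mathbf x_{S^c},t)$.

- If $B\supseteq S$, then $\alpha_B$ does not depend on $t$, so its condition still holds.
- If $B\not\supseteq S$, the mean of $\alpha_B(\mathbf x_{S^c},t)$ is $\alpha_{B\cup S}(\mathbf x)\le\frac12\eta^{|B|+1}$. By Markov's inequality, its condition fails with probability at most $\eta$.

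So $(\mathbf x_{S^c},t)\in F$ with probability at least $1-2^d\eta=3/4$. This proves (3). The condition for $B=[d]$ holds on all of $Q$, so taking $S=[d]$ also gives $\nu'(F)\ge3/4$. ∎

Now let $\mu$ be dominated. Replacing each dominating factor by an equivalent probability measure gives $\mu\ll\nu$ for a product probability measure $\nu$. Given a context set $E$, apply Lemma 15 to $E\cap\{d\mu/d\nu>0\}$. On the resulting set $F$, the measures $\mu$ and $\nu'$ have the same null sets.

We show that $F$ is unambiguous. Suppose $f=g(\mathbf x_A)=h(\mathbf x_B)$ a.e. on $F$, and put $C=A\cap B$. Since $B\subseteq C\cup A^c$, we may write $h=h(\mathbf x_C,\mathbf x_{A^c})$. By Fubini's theorem and (3) with $S=A^c$, a.e. $\mathbf x\in F$ satisfies
$$\nu'_{A^c}\{t:h(\mathbf x_C,t)=g(\mathbf x_A)\}\ge3/4.$$
Hence $g(\mathbf x_A)$ equals the smallest median of $h(\mathbf x_C,\cdot)$ under $\nu'_{A^c}$. This median is a Borel function of $\mathbf x_C$, so $(F,C)$ is a CSSI.

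Every context set thus contains an unambiguous one. A maximal disjoint family of unambiguous subsets of $E$ is therefore countable and covers $E$ a.e. On each member $F$, the intersection of all $A$ such that $(F,A)$ is a CSSI is the unique local parent set. ∎

### A.3 Proof of Theorem 9

The main step turns approximate common information on all subsets of a context set into exact, non-atomic common information on one subset. Fix $i,j,C$, and write $V_1=\mathbf X_{C\cup\{i\}}$, $V_2=\mathbf X_{C\cup\{j\}}$ and $W=\mathbf X_C$.

**Lemma 16.** *Suppose that $E_0$ is a context set and $\rho_F(i,j\mid C)=1$ for every context set $F\subseteq E_0$. Then there are a context set $E\subseteq E_0$ and maps $g,h$ into $\{0,1\}^{\mathbb N}$ such that $g(V_1)=h(V_2)$ on $E$, and $E\cap\{g(V_1)=u(W)\}$ is null for every map $u$.*

*Proof.* Throughout, $R$ denotes a set in $\sigma(V_1)$ and $S$ a set in $\sigma(V_2)$. Both $\sigma$-fields contain $\sigma(W)$.

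*Step 1: a sparse cut.* For every context set $F\subseteq E_0$ and $\varepsilon>0$, we find $R,S$ with
$$\mu_F(R\triangle S)<\varepsilon\,\mu_F(R),\qquad\mu_F(R\mid W)\le1/2\quad\mu_F\text{-a.s.}\tag{4}$$

Norms are taken in $L^2(\mu_F)$. Since $\rho_F=1$, for any $\delta>0$ there are $\varphi,\psi$ as in Definition 8 with $\|\varphi-\psi\|\le\delta$. Let $m(W)$ be a conditional median of $\varphi$. It is square integrable, because $m^2\le2\,\mathbb E_{\mu_F}[\varphi^2\mid W]$. Moreover, $\|\varphi-m\|^2=1+\|m\|^2\ge1$.

After changing the signs of $\varphi,\psi,m$ if necessary, $a=(\varphi-m)_+$ satisfies $\|a\|^2\ge1/2$. Put $b=(\psi-m)_+$, so that $\|a-b\|\le\delta$. For $R_t=\{a^2>t\}$ and $S_t=\{b^2>t\}$,
$$\int_0^\infty\mu_F(R_t\triangle S_t)\,dt=\mathbb E_{\mu_F}|a^2-b^2|\le\delta(2\|a\|+\delta)\le(3\delta+2\delta^2)\int_0^\infty\mu_F(R_t)\,dt.$$
If $3\delta+2\delta^2<\varepsilon$, some $t>0$ gives the first part of (4). The second part holds because $R_t\subseteq\{\varphi>m\}$.

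*Step 2: a balanced cut.* Fix $F$ and $\varepsilon$. Call $(R,S)$ admissible if
$$\mu_F(R\triangle S)\le\varepsilon\,\mu_F(R),\qquad\mu_F(R\mid W)\le3/4\quad\mu_F\text{-a.s.}$$
The pair $(\emptyset,\emptyset)$ is admissible, and so is the union of an increasing sequence of admissible pairs. Build such a sequence in which each step gains at least half of the supremum of the possible increases in $\mu_F(R)$. Its union $(R,S)$ has no admissible extension with larger $\mu_F(R)$.

Let $p=\mu_F(R\cup S\mid W)$ and $T=\{p<1/2\}\in\sigma(W)$. Suppose $\mu_F(T)>0$. Then $F'=(F\cap T)\setminus(R\cup S)$ is a context set. Apply Step 1 to $F'$ to obtain $R',S'$, and intersect both with $T$. Within $F$,
$$(R\cup R')\triangle(S\cup S')\subseteq(R\triangle S)\cup\big(F'\cap(R'\triangle S')\big).$$
Also, $\mu_F(R\cup R')\ge\mu_F(R)+\mu_F(F'\cap R')$, and the last term is positive. So the first admissibility condition holds for $(R\cup R',S\cup S')$. On $T$ we have
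$$\mu_F(R\cup R'\mid W)\le p+(1-p)/2\le3/4,$$
and nothing changes outside $T$. The extension is thus admissible and strictly larger, a contradiction.

Hence $p\ge1/2$ holds $\mu_F$-a.s. The sets $F_1=F\cap R\cap S$ and $F_0=F\setminus(R\cup S)$ therefore satisfy
$$\mu\big(F\setminus(F_0\cup F_1)\big)\le\varepsilon\mu(F),\qquad\mu(F_\ell\mid W)\le\tfrac34\,\mu(F\mid W)\ \text{ a.e.}\quad(\ell=0,1).\tag{5}$$

*Step 3: iteration.* Assign $E_0$ to the empty binary word. For a word $w$ of length $n$, apply Step 2 to $F_w$ with $\varepsilon=2^{-n-2}$. This gives sets $R_w,S_w$ and children $F_{w0},F_{w1}$. If $F_w$ is null, take $R_w=S_w=\emptyset$. By (5),
$$E=\bigcap_n\bigcup_{|w|=n}F_w$$
has measure at least $\mu(E_0)/2$, and $\mu(F_w\mid W)\le(3/4)^{|w|}$.

Define $g$ digit by digit: if its first $n$ digits form $w$, its next digit is the indicator of $R_w$. Define $h$ in the same way from the sets $S_w$. Then $g$ is a function of $V_1$ and $h$ is a function of $V_2$. Both begin with $w$ on $F_w$, so they agree on $E$. Finally, for any $u$ and $n$,
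$$\mu\big(E\cap\{g(V_1)=u(W)\}\big)\le\sum_{|w|=n}\mu\big(F_w\cap\{u(W)\text{ begins with }w\}\big)\le(3/4)^n.$$
Letting $n\to\infty$ completes the proof. ∎

**(a) implies (c).** Suppose (c) fails. Take $E,g,h$ from Lemma 16, and let $\theta$ be a real-valued injective Borel function of $g(V_1)$. By Proposition 6, for a.e. $\mathbf x\in E$ the family $\mathcal A(\mathbf x)$ contains $C\cup\{i\}$ and $C\cup\{j\}$ but not $C$. Since it is closed under supersets, it has at least two minimal members. Apply Proposition 7 to the first and to the last minimal member in a fixed ordering. This gives two canonical CDs that disagree a.e. on $E$, so (a) fails.

For the last assertion of the theorem, intersect two overlapping cells with parent sets $A\ne A'$. This gives a context set $E'$ on which both are canonical, so neither is empty. Change the mechanism to a constant outside $E'$, which does not affect CSSIs inside $E'$. Then
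$$\{(E',A),(\mathcal X\setminus E',\emptyset)\}\quad\text{and}\quad\{(E',A'),(\mathcal X\setminus E',\emptyset)\}$$
are distinctive canonical CDs that disagree. The second cell is omitted if it is null.

**(c) implies (b).** We first show that
$$D_{C\cup\{i\}}\cap D_{C\cup\{j\}}\subseteq D_C\quad\text{a.e.}\tag{6}$$
Otherwise, Proposition 6(ii) gives a context set disjoint from $D_C$ on which $f$ is both a function of $V_1$ and a function of $V_2$. Choose $F$ inside it with $\rho_F(i,j\mid C)<1$. The function $f-\mathbb E_{\mu_F}[f\mid W]$ must vanish a.e. on $F$, since otherwise its normalization could serve as both $\varphi$ and $\psi$. So $(F,C)$ is a CSSI, contradicting Proposition 6(i).

Fix $\mathbf x$ outside the finitely many exceptional null sets. We claim that $S^c\in\mathcal A(\mathbf x)$ for every $S$ disjoint from $Pa^*(\mathbf x)$. For $|S|\le1$ this holds by definition. For larger $S$, choose distinct $i,j\in S$, and use induction and (6) with $C=S^c$.

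Conversely, if $A\in\mathcal A(\mathbf x)$ and $j\notin A$, then $[d]\setminus\{j\}\in\mathcal A(\mathbf x)$, so $j\notin Pa^*(\mathbf x)$. This proves (b).

**(b) implies (a).** By Proposition 6(iii), every canonical CD has $A_{\mathcal D}=Pa^*$ a.e.

**Dominated laws satisfy (a).** Let $(E,A)$ and $(E',B)$ be canonical with $\mu(E\cap E')>0$. By Theorem 4, $E\cap E'$ contains an unambiguous set $F$. Then $(F,A\cap B)$ is a CSSI, and canonicality forces $A=A\cap B=B$. Since CDs have countably many cells, (a) follows. ∎

### A.4 Proof of Corollary 11

If the non-constant coordinates have a joint density, then $\mu$ is dominated by a product of Lebesgue measures and point masses.

Suppose they do not. Let $I$ be a maximal set of indices such that the gradients $\nabla\Phi_k$, $k\in I$, are linearly independent at some point. By analyticity, they are independent on an open set $O'\subseteq O$ of full Lebesgue measure. There $\Phi_I$ is a submersion, so $\mathbf X_I$ has a density. Hence some non-constant coordinate $i$ lies outside $I$.

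By maximality, $\nabla\Phi_i$ lies in the span of these gradients throughout $O'$. By the rank theorem, $O'$ is covered by countably many open sets on each of which $\Phi_i$ is a function of $\Phi_I$.

Take $Y=X_i+U$. By Proposition 6(i), both $I$ and $\{i\}$ belong to $\mathcal A(\mathbf x)$ a.e. The level sets of a non-constant analytic function are Lebesgue null, so $\emptyset\notin\mathcal A(\mathbf x)$. Since $I\cap\{i\}=\emptyset$, condition (b) fails. ∎

### A.5 Proof of Theorem 12

We use the Loomis–Whitney inequality for product measures (Loomis and Whitney, 1949; Finner, 1992). If $\nu$ is a product of $k\ge2$ probability measures and the event $P_j$ does not depend on coordinate $j$, then
$$\nu\Big(\bigcap_{j=1}^kP_j\Big)^{k-1}\le\prod_{j=1}^k\nu(P_j).$$

**Upper bound.** Since $\mu$ is dominated, Theorem 9(b) applies. Fix $B\in\mathcal B$ and put $k=|B|$. Delete a null set from $\{Pa^*=B^c\}$ to obtain a set $G\subseteq D_{B^c}$ such that every coordinate line through a point of $G$ has at most $M$ plateau values.

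Fix $c=\mathbf x_{B^c}$, and let $G_c$ be the section of $G$ at $c$. Let $\pi_c$ be the image under $f(c,\cdot)$ of $\nu_B$ restricted to $G_c$. Since $G\subseteq D_{B^c}$, the function $f(c,\cdot)$ takes countably many values on $G_c$. So $\pi_c$ is purely atomic. List its atoms $g_s(c)$ by Lemma 14, with masses $w_1\ge w_2\ge\cdots$, padded with zeros if necessary.

For $j\in B$, let $P_{j,s}$ be the set of $t\in\mathcal X_B$ such that the line through $(c,t)$ in direction $j$ has at most $M$ plateau values, one of which is $g_s(c)$. This event does not depend on $t_j$, and $\sum_s\nu_B(P_{j,s})\le M$.

If $t\in G_c$ and $f(c,t)=g_s(c)$, then $t\in P_{j,s}$ for every $j\in B$, because $j\notin Pa^*(c,t)$. The Loomis–Whitney and AM–GM inequalities give
$$\sum_sw_s^{(k-1)/k}\le\sum_s\prod_{j\in B}\nu_B(P_{j,s})^{1/k}\le\frac1k\sum_{j\in B}\sum_s\nu_B(P_{j,s})\le M.$$
For $n\ge1$, put $v=w_n^{(k-1)/k}$. Since the masses are non-increasing,
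$$\sum_{s>n}w_s\le w_n^{1/k}\sum_{s>n}w_s^{(k-1)/k}\le v^{1/(k-1)}(M-nv)\le\Big(\frac{\gamma_kM^k}{n}\Big)^{1/(k-1)}.$$
The last step maximizes over $v\ge0$, the maximum being at $v=M/(kn)$.

Each of the sets $G\cap\{f(\mathbf x)=g_s(\mathbf x_{B^c})\}$, $s\le n$, is null or forms a CSSI with parent set $B^c$. Integrating over $c$ and using $\mu\le L\nu$, we find that they cover $G$ except for $\mu$-measure at most $L(\gamma_kM^k/n)^{1/(k-1)}$. This is at most $\varepsilon_B$ when $n=\lceil\gamma_kM^k(L/\varepsilon_B)^{k-1}\rceil$.

For each $j$, the set $\{Pa^*=[d]\setminus\{j\}\}$ is a.e. the union of its intersections with $E_{-j,1},\dots,E_{-j,M}$. These contribute at most $dM$ cells in total. Put everything that remains into one cell with parent set $[d]$. This proves (1).

Now fix $\delta\in(0,1)$. Take $\varepsilon_{[d]}=(1-\delta)\varepsilon$, and $\varepsilon_B=2^{-d}\delta\varepsilon$ for the other $B$. All terms of (1) other than the one for $[d]$ are $O(\varepsilon^{-(d-2)})$, uniformly over $\mathcal S(d,L,M)$. Letting $\varepsilon\to0$ and then $\delta\to0$ gives the upper bound in (2).

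**Lower bound.** Take an integer $m>LM$. Divide $[0,1)^d$ into $m^d$ equal cubes indexed by $\{0,\dots,m-1\}^d$. Mark a cube if the sum of its indices is congruent to one of $0,\dots,M-1$ modulo $m$. There are $Mm^{d-1}$ marked cubes, and every coordinate line meets exactly $M$ of them.

Let $\mu$ have density $L$ on the marked cubes and $(m-LM)/(m-M)\in(0,1]$ elsewhere. Let $\theta=-s$ on the $s$-th marked cube and $\theta=\sum_jx_j$ elsewhere. This system lies in $\mathcal S(d,L,M)$, and $Pa^*=\emptyset$ a.e. on the marked cubes.

A cell with empty parent set lies a.e. in one level set of $\theta$, and hence in one marked cube. A CD with $K$ cells therefore has error at least $L(Mm^{d-1}-K)/m^d$. It follows that
$$K(\varepsilon)\ge m^{d-1}(M-\varepsilon m/L).$$
For small $\varepsilon$, choose $m=\lfloor(d-1)LM/(d\varepsilon)\rfloor$. Then
$$K(\varepsilon)\ge m^{d-1}M/d=(1-o(1))\,\gamma_dM^d(L/\varepsilon)^{d-1}.\qquad∎$$

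### A.6 Proof of Theorem 13

As $r\downarrow0$, $b_j(\mathbf x,r)$ decreases to $m_{-j}(\mathbf x)$, which is zero when $j\in Pa^*(\mathbf x)$. Hence $\limsup_{r\to0}\omega_K(r)\le dK\beta$ for every $\beta>0$. This proves the first claim.

For the given model, put
$$\Delta=\mathbb E\,\mathrm{KL}(\kappa\|q),\qquad N^-=\mathbb E|Pa^*\setminus\hat A|,\qquad N^+=\mathbb E|\hat A\setminus Pa^*|,\qquad\xi=d\,e_K+\tau/\lambda.$$
A CD with at most $K$ cells yields a model with zero divergence and
$$\mathbb E|A_{\mathcal D}|\le\mathbb E|Pa^*|+d\,\mu(A_{\mathcal D}\ne Pa^*).$$
Near-optimality thus gives $\Delta+\lambda(N^+-N^-)\le\lambda\xi$. In particular,
$$N^+\le N^-+\xi,\qquad\Delta\le\lambda(N^-+\xi).\tag{7}$$

Fix $j$ and $\beta,r>0$. For each $k$ with $j\notin A_k$, let
$$H_k=\{\mathbf x:Z(\mathbf x)=k,\ \mathrm{TV}(\kappa(\mathbf x),q(\mathbf x))\le r,\ b_j(\mathbf x,r)\le\beta\}.$$
The kernel $q_k$ is constant along every line in direction $j$. Suppose such a line meets $H_k$ at $\mathbf x$. Then every point $\mathbf x'\in H_k$ on that line has $\mathrm{TV}(\kappa(\mathbf x'),\kappa(\mathbf x))\le2r$. So $\mu(H_k\mid\mathbf x_{-j})\le b_j(\mathbf x,r)\le\beta$, and hence $\mu(H_k)\le\beta$. It follows that
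$$\mu(j\in Pa^*\setminus\hat A)\le K\beta+\mu\big(j\in Pa^*,\ b_j(\cdot,r)>\beta\big)+\mu\big(\mathrm{TV}(\kappa,q)>r\big).$$
By the inequalities of Pinsker and Markov, the last term is at most $\Delta/(2r^2)$. Optimize over $\beta$, sum over $j$, and take $r=\sqrt{d\lambda}$. With (7), this gives
$$N^-\le\omega_K(r)+\frac{\Delta}{2\lambda}\le\omega_K(r)+\frac{N^-+\xi}{2}.$$
Therefore $N^-\le2\omega_K(r)+\xi$. By (7) again, $N^-+N^+\le4\omega_K(r)+3\xi$. ∎

## Appendix B. Additional Examples

**Example 2 (A Smooth Mechanism without Open Contexts).** Let $X_1$ be uniform on $[0,1]$. Let $\theta$ be a smooth function whose zero set is a nowhere dense closed set $N$ of positive measure. Then $Pa^*=\emptyset$ on $N$. By Corollary 10, every canonical CD has a cell with empty parent set that meets $N$ in positive measure. On this cell $\theta=0$ a.e., so the cell cannot be open.

**Example 3 (Uniqueness without Domination).** Let $X_1$ be a sequence of independent fair bits. Obtain $X_2$ by flipping each bit independently with probability $p\in(0,1/2)$. By the law of large numbers, $\mu$ is singular with respect to the product of its marginals. A dominated law is absolutely continuous with respect to that product, so $\mu$ is not dominated.

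Nevertheless, Theorem 9(b) holds. For $d=2$ it says only that $D_{\{1\}}\cap D_{\{2\}}\subseteq D_\emptyset$ a.e. If this fails, there is a context set $E$ disjoint from $D_\emptyset$ on which $f=g(x_1)=h(x_2)$. Each set $E\cap\{g=t\}$ is then null.

Fix $0<\delta<p$. By martingale convergence, some event $Q$ that fixes the first $n$ pairs of bits satisfies $\mu_Q(E)\ge1-\delta$. The atoms of $g(X_1)$ under $\mu_Q$ have total mass at most $\delta$. So there is a set $T$ with $\mu_Q(g(X_1)\in T)=1/2$. The $\pm1$-valued indicators of $\{g(X_1)\in T\}$ and $\{h(X_2)\in T\}$ agree on $E$, and hence have correlation at least $1-2\delta$ under $\mu_Q$.

However, the maximal correlation of a sequence of independent pairs is the supremum of the maximal correlations of the pairs (Witsenhausen, 1975; the infinite case follows by $L^2$ approximation). Under $\mu_Q$ it equals $1-2p<1-2\delta$, a contradiction.

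**Example 4 (Sharpness in Theorem 13).** Let $X_1$ be uniform on $[0,1]$ and $Y=X_1+U$. Then $Pa^*=\{1\}$ and $e_K=0$. Since $\mathrm{TV}(\kappa(x),\kappa(x'))\ge|x-x'|/3$ on $[0,1]$, we have $b_1(x,r)\le12r$. Theorem 13 bounds the error by $48K\sqrt\lambda+3\tau/\lambda$.

Suppose $K\ge2$ and $2(K-1)\sqrt\lambda\le1$. Choose $K-1$ disjoint intervals of length $w=2\sqrt\lambda$. On each, drop the parent and predict a unit-variance Gaussian centered at the midpoint. Elsewhere, use the true mechanism. Each interval adds $w^3/24$ to the divergence and saves $\lambda w$ in penalty. The loss of this model is therefore
$$\lambda\Big(1-\tfrac53(K-1)\sqrt\lambda\Big).$$
Every model has loss at least $\lambda\big(1-\mathbb E|\hat A\triangle Pa^*|\big)$. Hence every model within $\tau$ of the infimum has error at least $\tfrac53(K-1)\sqrt\lambda-\tau/\lambda$.
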